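# Weight-Independent Polynomial Runtime of Categorical Compact Genetic Algorithms on Given Trees and Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The categorical compact genetic algorithm (ccGA) samples its variables independently, and its runtime is known on a few benchmark functions. We study the natural gradient update of the ccGA when the variables interact along a given tree. With a polynomially large sample size and a polynomially small border and learning rate, it optimizes every function that is a sum of real-valued terms on the edges of the tree. The number of evaluations is polynomial in the number of dimensions $D$ and the number of categories $K$, and does not depend on the weights. Without the border, one such function needs superpolynomial time for every admissible learning rate and every polynomial sample size. If each sample starts from a random subproblem, sample size two suffices, and a weight-independent polynomial bound holds for every given acyclic additive dynamic program in which no solution repeats a subproblem. This covers all real-valued functions of bounded treewidth. The degrees of the polynomials are large, and we have not optimized them.

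## 1 Introduction

Probabilistic model-based algorithms solve a discrete black-box problem by drawing samples from a distribution and moving the distribution toward the better ones. Information geometric optimization (IGO) (Ollivier et al., 2017) derives this move as a natural gradient step that uses only the ranks of the samples. Bernoulli distributions give the compact genetic algorithm (cGA) (Harik et al., 1999), and products of categorical distributions give the ccGA (Akimoto et al., 2019; Hamano et al., 2024).

This design offers two things. The distribution can reflect the interactions between variables, and the use of ranks makes the scale of the objective irrelevant. One would like both to hold at once: if the distribution matches the structure of the function, the runtime should be polynomial however the terms of the function are scaled. We prove this for trees of categorical variables and, with a modified sampling rule, for a general class of dynamic programs.

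### 1.1 Runtime Analysis of cGA and Related Algorithms

Droste (2006) bounded the runtime of the cGA on all linear functions independently of their weights, and Witt (2018) studied the slowdown caused by exponentially scaled weights. Hamano et al. (2024) analyzed the ccGA with a sufficiently small learning rate $\eta$. They obtained $O(\sqrt D\ln(DK)/\eta)$ on categorical OneMax and $\Theta(D\ln K/\eta)$ on the exponentially scaled function KVal. They left arbitrary linear functions, borders and larger sample sizes open, and they named graph optimization and genetic programming as applications. Further results on multi-valued variables also concern independent variables and particular benchmarks (Ben Jedidia et al., 2024; Adak and Witt, 2025; Krejca and Witt, 2026).

For dependent variables, Mühlenbein et al. (1999) introduced the factorized distribution algorithm, and Zhang (2004a,b) studied the stability and convergence of its limit model. Wright and Pulavarty (2005) reconstruct the function from its values and then sample from a Boltzmann distribution. Pelikan et al. (2008) extended the cGA update to Bayesian networks and tested the resulting algorithm, iBOA, experimentally.

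Evolutionary and ant colony algorithms can emulate dynamic programming by keeping a best solution for each subproblem (Doerr et al., 2011; Sudholt and Thyssen, 2012). Natural policy gradient methods converge when they receive numerical rewards (Agarwal et al., 2021). Our setting differs from both: no best solutions are stored, and all samples enter one common ranking.

### 1.2 Contributions

The structure of the problem is given to the algorithm, and the weights are unknown real numbers. Let $\lambda$ be the sample size, $\varepsilon$ the border, and $C$ an absolute constant.

- **Trees (Theorem 2).** Let $\lambda\ge CD^3K^4$, $\varepsilon\le 1/(C\lambda D^2K^3)$ and $\lambda\eta\le\varepsilon^{36}$. On every function that decomposes over the given tree or forest, the runtime is $O(DK^2\ln(1/\varepsilon)/(\varepsilon^3\lambda\eta))$ with probability at least $1-2\varepsilon$. All linear functions are included.
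- **Necessity of the border (Theorem 3).** Without the border, an explicit function on a star needs $\exp(\Omega(D^{1/3}/\ln D))$ iterations with high probability, for every polynomial $\lambda$ and every $\eta$ with $(4\eta)^{-1}\in\mathbb N$.
- **Dynamic programs (Theorem 4).** With random starts, $\lambda=2$, and polynomially small $\varepsilon$ and $\eta$, the runtime is polynomial in the size of the program, for all programs defined in Section 2. For treewidth $\mathrm{tw}$ it is polynomial in $DK^{\mathrm{tw}+1}$.

The main difficulty is that a rarely sampled subtree must be optimized before it can compete. It learns only when two rare samples meet, and the border that produces those samples also biases their comparison. With real weights there is no smallest difference of function values to rely on. We show that one potential nevertheless has multiplicative drift at every state and for all weights.

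Several ingredients are borrowed. The telescoping identity in Lemma 2 and the use of a start distribution come from Kakade and Langford (2002). Eliminating one suboptimal choice at a time to remove the dependence on weights follows the idea of Ye (2011). Averaging over blocks of iterations is standard in stochastic approximation (Kushner and Yin, 2003).

### 1.3 Organization of Paper

Section 2 defines the algorithm. Section 3 collects lemmas on its update, and Section 4 states a drift theorem. Sections 5 and 6 treat trees and dynamic programs, and Section 7 concludes. The results of Sections 3 and 4 are proved in the appendices.

## 2 The ccGA with Dependent Variables

A *program* has $n$ *rows*, some of which are *roots*. Each row has $K\ge2$ categories, so there are $N=nK$ *pairs* $(v,k)$. Each pair has a set $\mathrm{ch}(v,k)$ of child rows, and the child relation is acyclic.

A *derivation* from $v$ consists of a pair $(v,k)$ and one derivation from each row of $\mathrm{ch}(v,k)$. A *solution* consists of one derivation from each root. We assume that every row occurs in some solution and that no row occurs twice in one solution. The objective to be maximized is
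$$f(x)=\sum_{(v,k)\in x}w_{v,k},\qquad w_{v,k}\in\mathbb R .$$

The main example is a *tree function*
$$f(x)=\sum_{d=1}^D w_d(x_{\mathrm{pa}(d)},x_d),\qquad x\in\{1,\dots,K\}^D,$$
where $\mathrm{pa}(d)$ is the parent of $d$ in a rooted forest. A variable without a parent has a one-variable term and a single row, which is a root. Any other variable $d$ has a row $(d,a)$ for each value $a$ of its parent. Choosing $k$ for $d$ leads to the rows $(c,k)$ of the children $c$ of $d$. Thus $N\le DK^2$. A forest without edges gives the linear functions.

The algorithm keeps a probability vector $\theta_v$ for each row, initially uniform, with all entries at least $\varepsilon$. It samples a solution from the roots downward, drawing the category of row $v$ from $\theta_v$. Let $P_\theta$ be the law of a sample and $P_\theta(v)$ the probability that it draws from $v$. Write $x_{v,k}=1$ if it draws $(v,k)$, and $x_{v,k}=0$ otherwise.

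**Algorithm 1** (one iteration).

1. Draw $\lambda\ge2$ independent samples and sort them by $f$, breaking ties uniformly at random. Let $x^{\langle1\rangle}$ be the best and $x^{\langle\lambda\rangle}$ the worst.
2. For all pairs, set
$$m_{v,k}=P_\theta(v)\theta_{v,k}+\eta\big(x^{\langle1\rangle}_{v,k}-x^{\langle\lambda\rangle}_{v,k}\big),\qquad \tilde\theta_{v,k}=\frac{m_{v,k}}{\sum_l m_{v,l}} .$$
3. Restore the border:
$$\theta_{v,k}\leftarrow\varepsilon+(1-K\varepsilon)\frac{(\tilde\theta_{v,k}-\varepsilon)^+}{\sum_l(\tilde\theta_{v,l}-\varepsilon)^+}.$$

Here $a^\pm=\max\{\pm a,0\}$. For a tree, step 2 is the IGO step in the expectation parameters with rank weights $(1,0,\dots,0,-1)$. It is also the parameter update of iBOA for a fixed network. Step 3 is the usual correction by clipping and rescaling (cf. Akimoto et al., 2019; Ben Jedidia et al., 2024). With no edges, $\lambda=2$ and $\varepsilon=0$, we recover the ccGA.

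The runtime $T_{\rm Hit}$ is the first iteration $t\ge0$ in which an optimal solution is sampled.

## 3 Lemmas Related to the Rank-Based Update

Write $\theta=\varepsilon+(1-K\varepsilon)\pi$ and $\varepsilon'=\varepsilon/(1-K\varepsilon)$. Then $\pi$ ranges over a product $\Pi$ of $n$ simplices. A draw from $\theta_v$ is a *reset* to a uniform category with probability $K\varepsilon$, and a draw from $\pi_v$ otherwise.

For $z\in\mathbb R$, let $R(z)$ be the probability that a sample of value $z$ ranks first against $\lambda-1$ samples from $P_\theta$, minus the probability that it ranks last. The function $R$ is non-decreasing with values in $[-1,1]$. Define
$$Q_{v,k}=\mathbb E_{P_\theta}[R(f(x))\mid x_{v,k}=1],\qquad u_{v,k}(\pi)=Q_{v,k}-\sum_l\theta_{v,l}Q_{v,l}.$$

**Lemma 1.** Assume $P_\theta(v)\ge\varepsilon$ for all $\theta$ and $v$, $9\lambda N\varepsilon\le1$, and $\eta\le\varepsilon^2/2$. Let $h=\lambda\eta$. Then one iteration has the form
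$$\pi^{(t+1)}_v=\frac{(\pi^{(t)}_v+y_v)^+}{\|(\pi^{(t)}_v+y_v)^+\|_1},\qquad \sum_k y_{v,k}=0,\qquad |y_{v,k}|\le \frac{2h}{\varepsilon},\tag{1}$$
where, given the history $\mathcal F^{(t)}$,
$$\Big|\mathbb E[y_{v,k}\mid\mathcal F^{(t)}]-h(\pi^{(t)}_{v,k}+\varepsilon')u_{v,k}(\pi^{(t)})\Big|\le h^2/\varepsilon^2.\tag{2}$$
Moreover, $u:\Pi\to[-2,2]^N$ is $\varepsilon^{-2}$-Lipschitz in the maximum norm.

Clipping may cancel the part of a negative drift that is proportional to $\varepsilon'$. To allow for any amount of cancellation, we define, for $\alpha\in[0,1]^N$,
$$c_{v,k}=\pi_{v,k}u_{v,k}+\varepsilon'(u_{v,k}^+-\alpha_{v,k}u_{v,k}^-),\qquad F_{v,k}(\pi,\alpha)=c_{v,k}-\pi_{v,k}\sum_l c_{v,l}.\tag{3}$$
When $u_{v,k}>0$, the value of $\alpha_{v,k}$ is irrelevant and we take it to be $1$.

Let $S_v$ be the weight of a derivation from $v$ sampled with $\pi$, that is, without resets. Let $S_{v,k}$ be the same weight when $k$ is forced at $v$. Let $S_v^*$ be the largest weight of any derivation from $v$. The *advantage*, *regret* and *gap* are
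$$A_{v,k}=\mathbb ES_{v,k}-\mathbb ES_v,\qquad r_v=S_v^*-\mathbb ES_v,\qquad g_{v,k}=S_v^*-w_{v,k}-\sum_{v'\in\mathrm{ch}(v,k)}S_{v'}^* .$$
Gaps are non-negative, and each row has a zero gap. Put $A^*=\max A_{v,k}\ge0$.

Given constants $\rho_s>0$, one for each row $s$, our potential and the associated row weights are
$$\Phi(\pi)=\sum_s\rho_sr_s,\qquad \omega_v=\sum_s\rho_s\Pr\nolimits_\pi(\text{the derivation from }s\text{ uses }v).$$

**Lemma 2.** Every derivation $z$ from $s$ satisfies
$$\text{weight}(z)-\mathbb ES_s=\sum_{(v,k)\in z}A_{v,k},\qquad S_s^*-\text{weight}(z)=\sum_{(v,k)\in z}g_{v,k}.\tag{4}$$
Hence $r_s$ is at most $A^*$ times the number of pairs in an optimal derivation from $s$. The potential is affine in each row and equals $\sum\omega_v\pi_{v,k}g_{v,k}$. Its derivative along $F=F(\pi,\alpha)$ is given by
$$-\partial_F\Phi=\sum_{v,k}\omega_v\pi_{v,k}Q_{v,k}A_{v,k}+\varepsilon'\sum_{v,k}\omega_v\alpha_{v,k}u_{v,k}A_{v,k}.\tag{5}$$

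Let $\operatorname{dev}(X)=\mathbb E|X-\mathbb EX|$. We use without comment that $\operatorname{dev}(X)\le2\mathbb E|X-a|$ for all $a$, and that independent $X,Y$ satisfy $\operatorname{dev}(X)\le\operatorname{dev}(X+Y)\le\operatorname{dev}(X)+\operatorname{dev}(Y)$. Also $\sum_k\pi_{v,k}|A_{v,k}|\le\operatorname{dev}(S_v)$.

For independent $O,Z,Z'$, set
$$\Psi(O;Z)=\operatorname{Cov}(R(O+Z),Z),\qquad \Gamma(O;Z,Z')=\mathbb E\big[(R(O+Z)-R(O+Z'))(Z-Z')\big].$$
Both are non-negative and linear in the law of $O$, and $\Psi(O;Z)\le\operatorname{dev}(Z)$. We call a random variable $Y$ *$(\sigma,L)$-visible* if
$$R(z')-R(z)\ge\sigma\Pr(z\le Y\le z')\qquad\text{whenever }z'-z>L .$$
The next lemma turns information on ranks into progress in function value, at any scale.

**Lemma 3.**

(a) If $O+Z$ is $(\sigma,L)$-visible, then $\Psi(O;Z)\ge\frac{\sigma}{24}\big(\operatorname{dev}(Z)-L-8\operatorname{dev}(O)\big)^+$.

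(b) If $O+Z'$ is $(\sigma,L)$-visible, then
$$\Gamma(O;Z,Z')\ge\frac\sigma8\Big(\max\{|\mathbb EZ-\mathbb EZ'|,\tfrac12\operatorname{dev}(Z)\}-2L-32\operatorname{dev}(O+Z')\Big)^+ .$$

**Lemma 4.** Let $K\varepsilon\le\beta\le1/2$. Suppose that a variable $O$, independent of the $S_{v,k}$, satisfies $|Q_{v,k}-\mathbb ER(O+S_{v,k})|\le2\beta$ for all $k$. Then
$$\frac{\varepsilon'}{\varepsilon}u_{v,k}A_{v,k}\ge\Gamma(O;S_{v,k},S_v)-\Psi(O;S_{v,k})-\operatorname{dev}(S_v)-10\beta|A_{v,k}| .$$

## 4 Drift Theorem for Potentials with Many Scales

Ordinary multiplicative drift is not enough here. Sampling noise in a pair with a huge gap can exceed the whole contribution of the other pairs to $\Phi$. The following theorem removes the pairs one at a time, in decreasing order of their gaps.

**Theorem 1.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\min\{\varepsilon_0,N^{-3}\}$ and $0<h\le\varepsilon^{36}$. Let $(\pi^{(t)})$ be a process in $\Pi$, with any initial state, that satisfies the conclusions of Lemma 1. Let $g\ge0$ have a zero in each row, and let $\Phi$ be affine in each row with $0\le\Phi(\pi)\le2\sum\pi_{v,k}g_{v,k}$. Assume for all $\pi\in\Pi$:

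- **(D1)** $\partial_{F(\pi,\alpha)}\Phi(\pi)\le-\varepsilon^3\Phi(\pi)$ for every $\alpha\in[0,1]^N$;
- **(D2)** if $g_{v,k}>0$ and $\Phi(\pi)\le\varepsilon^3g_{v,k}$, then $u_{v,k}(\pi)\le-2\varepsilon$.

Then there is a deterministic interval of at least $1/\varepsilon$ iterations, ending by time $6N\ln(1/\varepsilon)/(\varepsilon^3h)$, with the following property. With probability at least $1-\varepsilon$, every pair with $g_{v,k}>0$ satisfies $\pi_{v,k}\le\varepsilon$ throughout this interval.

## 5 Runtime Analysis on Tree Functions

### 5.1 Upper Tail Bound of the Runtime

#### 5.1.1 Main Result and Outline of the Proof

We take $\rho_s=1$ for the roots and $\rho_s=\varepsilon$ for all other rows. This choice matches the border: whatever $\pi$ is, a reset of the parent sends a sample into a given row with probability $\varepsilon$.

A category whose subtree is still random may win most comparisons and yet be bad on average. Raising its probability from the border then increases $\Phi$. The matching weights ensure that progress inside that subtree pays for this loss. The remaining errors are dominated by the competition among rare samples for the first and last ranks, whose strength grows with $\lambda$.

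**Theorem 2.** There is an absolute constant $C$ such that the following holds. Let $f$ be a tree function with arbitrary real weights, and run Algorithm 1 on its forest with
$$\lambda\ge CD^3K^4,\qquad 0<\varepsilon\le\frac1{C\lambda D^2K^3},\qquad 0<\lambda\eta\le\varepsilon^{36}.$$
Then
$$\Pr\left(T_{\rm Hit}\le\frac{6DK^2\ln(1/\varepsilon)}{\varepsilon^3\lambda\eta}\right)\ge1-2\varepsilon .$$
In particular, parameters depending only on $D$ and $K$ give $(DK)^{O(1)}$ evaluations.

#### 5.1.2 Details of the Proofs

Take $C=\max\{10^6,1/\varepsilon_0\}$ and put $\delta=DK\varepsilon$. Then $\lambda\delta\le10^{-6}/(DK^2)$.

Fix $\pi$. Let $\mu_0$ be the law of a solution sampled with $\pi$, and let $\mu_{j,l}$ be its law when $x_j=l$ is forced during sampling. Keeping only the outcomes with at most one reset gives
$$P_\theta\ge(1-\delta)\Big(\mu_0+\varepsilon\sum_{j,l}\mu_{j,l}\Big).\tag{6}$$
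Let $\bar f$ and $s_0$ be the mean and the $\operatorname{dev}$ of $f$ under $\mu_0$, and let $\bar s=\max_{v,k}\operatorname{dev}(S_{v,k})$.

For a row $v$ of variable $d$, let $p_v=\mu_0(v)$ be the probability that $v$ is used. Let $O_v$ be the sum of the terms $w_j$ with $j$ outside the subtree of $d$, under $\mu_0$ conditioned on $v$. Expressions multiplied by $p_v=0$ are read as zero. Given $v$, the value of $f$ is the independent sum $O_v+S_v$. Therefore
$$\sum_{v\text{ row of }d}p_v\operatorname{dev}(O_v+S_v)\le2s_0.\tag{7}$$

**Lemma 5.** Let $\sigma=\lambda\varepsilon/(32K)$ and $L=4\lambda s_0$. If $P_\theta(f\in I)\ge\frac{\varepsilon}{2K}\Pr(Y\in I)$ for all intervals $I$, then $Y$ is $(\sigma,L)$-visible. Moreover, $\operatorname{Cov}_{\mu_0}(R(f),f)\ge s_0/(2\lambda)$.

*Proof.* Markov's inequality gives $P_\theta(|f-\bar f|>2\lambda s_0)\le\delta+1/(2\lambda)\le1/\lambda$. If $z'-z>L$, it follows that $P_\theta(f\ge z')\le1/\lambda$ or $P_\theta(f\le z)\le1/\lambda$. We treat the first case using the first rank. The second is symmetric and uses the last rank.

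Let $G$ be the distribution function of $f$ under $P_\theta$. For $\zeta$ uniform on $[0,1]$, put
$$U=G(z-)+\zeta\,(G(z)-G(z-)),\qquad U'=G(z')-\zeta\,(G(z')-G(z'-)).$$
The values $z$ and $z'$ rank first with probabilities $\mathbb EU^{\lambda-1}$ and $\mathbb E(U')^{\lambda-1}$. Let $q=\frac\varepsilon{2K}\Pr(z\le Y\le z')\le1/\lambda$. We have $U'\ge1-1/\lambda$ and $U'-U\ge(1-\zeta)q$. The probability of ranking last is non-increasing in the value, so
$$R(z')-R(z)\ge\frac q2(\lambda-1)(1-2/\lambda)^{\lambda-2}\ge\frac{q(\lambda-1)}{2e^2}\ge\frac{\lambda q}{16}.$$
This proves visibility.

With probability at least $1/2$, none of the $\lambda-1$ competitors has a reset. Thus $R$ is a mixture of non-decreasing functions in which the function $R_0$, defined with competitors from $\mu_0$, has weight at least $1/2$. Finally, $\lambda\operatorname{Cov}_{\mu_0}(R_0(f),f)$ is the expected range of $\lambda$ independent values under $\mu_0$, which is at least $s_0$. ∎

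**Lemma 6.** Conditions (D1) and (D2) hold.

*Proof.* **Step 1: reduction to at most one reset.** Write $j\prec d$ if $j$ is a proper ancestor of $d$, and let
$$M_d=\mu_0+\varepsilon\sum_{j\prec d}\sum_l\mu_{j,l}.$$
For a row $v$ of $d$ we have $\omega_v=M_d(v)\ge\varepsilon$. For roots, $\omega_v=p_v=1$ and $\operatorname{dev}(S_v)\le s_0$. For other rows, $S_v$ is an independent summand of some $S_{v',a}$, so $\operatorname{dev}(S_v)\le\bar s$. With (7), this gives
$$\sum_{v\text{ row of }d}(\omega_v-p_v)\le\delta,\qquad \sum_{v\text{ row of }d}\omega_v\operatorname{dev}(S_v)\le2s_0+\delta\bar s.\tag{8}$$

Splitting according to the nearest reset ancestor of $d$ shows that $P_\theta(v)\le\omega_v$. Also, the inequality $P_\theta\ge(1-\delta)M_d$ remains true when $x_d=k$ is forced on both sides. After forcing $k$ and conditioning on $v$, the two laws are therefore within total variation distance $\delta$. Let $\tilde O_v$ be the weight outside the subtree under $M_d$ conditioned on $v$. Then
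$$|Q_{v,k}-\mathbb ER(\tilde O_v+S_{v,k})|\le2\delta.\tag{9}$$
Abbreviate $\Psi_{v,k}=\Psi(O_v;S_{v,k})$ and $\Gamma_{v,k}=\Gamma(\tilde O_v;S_{v,k},S_v)$.

**Step 2: the cancellation.** In the first sum of (5), replace $Q_{v,k}$ by its approximation (9). By (8), this costs at most $2D\delta(2s_0+\delta\bar s)$. The result is $\sum_d\int R(f)A_d\,dM_d$, where $A_d$ is the advantage of the pair used by variable $d$.

Group this expression by the components of the $M_d$. Under $\mu_0$ all $d$ contribute, and under $\mu_{j,l}$ the proper descendants of $j$ contribute. The advantages telescope by (4), and we obtain
$$\operatorname{Cov}_{\mu_0}(R(f),f)+\varepsilon\sum_{v,k}p_v\Psi_{v,k}.$$

For the second sum of (5), apply Lemma 4 with $\beta=\delta$, and use
$$\omega_v\Psi(\tilde O_v;S_{v,k})\le p_v\Psi_{v,k}+(\omega_v-p_v)\bar s .$$
By (8), the terms $(\omega_v-p_v)\bar s$ and $\omega_v\operatorname{dev}(S_v)$ cost at most $2\delta s_0+2\delta^2\bar s$ in total. With Lemma 5,
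$$-\partial_F\Phi\ge\frac{s_0}{2\lambda}+\varepsilon\sum_{v,k}\Big[(1-\alpha_{v,k})p_v\Psi_{v,k}+\alpha_{v,k}\omega_v\big(\Gamma_{v,k}-10\delta|A_{v,k}|\big)\Big]-6D\delta s_0-4D\delta^2\bar s.\tag{10}$$

**Step 3: every row has a signal.** We claim that all pairs satisfy
$$\Gamma_{v,k}\ge22\delta\,(|A_{v,k}|-H),\qquad H=72Ks_0/\varepsilon+32\bar s.\tag{11}$$
We select one component of $M_d$ restricted to $v$.

- If $p_v\ge\varepsilon/K$, take $\mu_0$ restricted to $v$. Under it, $\operatorname{dev}(f)\le2Ks_0/\varepsilon$ by (7).
- Otherwise $v=(d,a)$ is not a root. Let $j=\mathrm{pa}(d)$, and let $v'$ be a row of $j$ with $p_{v'}\ge1/K$. Take $\varepsilon\mu_{j,a}$ restricted to $v'$. Under it, $f$ has the law of $O_{v'}+S_{v',a}$, so $\operatorname{dev}(f)\le2Ks_0+\bar s$.

In both cases the component has mass at least $\max\{p_v,\varepsilon/K\}$. This is at least $\omega_v/(2DK^2)$, since $\omega_v\le p_v+\delta$. Under the normalized component, $f$ is an independent sum $O+S_v$, which is visible by (6) and Lemma 5. Lemma 3(b) gives
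$$\Gamma_{v,k}\ge\frac{\sigma}{16DK^2}(|A_{v,k}|-H)^+ .$$
The coefficient equals $\lambda\varepsilon/(512DK^3)\ge22\delta$, which proves (11).

Inserting (11) into Lemma 4 also yields
$$\frac{\varepsilon'}\varepsilon u_{v,k}A_{v,k}\ge12\delta|A_{v,k}|-3\bar s-\lambda s_0.\tag{12}$$

**Step 4: the most variable subtree pays for the errors.** By (11),
$$\Gamma_{v,k}-10\delta|A_{v,k}|\ge\tfrac12\Gamma_{v,k}+\delta|A_{v,k}|-11\delta H .$$
In (10), the last term costs at most $22\delta^2H$ in total. All error terms together are then at most
$$1600DK^2\delta s_0+710D\delta^2\bar s .$$

For fixed $k$, the quantity $\operatorname{dev}(S_{v,k})$ is the same for all rows of one variable. So some pair with $p_v\ge1/K$ attains $\bar s$. For this pair, $\operatorname{dev}(O_v+S_v)\le2Ks_0$, and both $O_v+S_v$ and $O_v+S_{v,k}$ are visible by (6). Also $\omega_v\Gamma_{v,k}\ge p_v\Gamma(O_v;S_{v,k},S_v)$. The two parts of Lemma 3 give
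$$\min\{p_v\Psi_{v,k},\ \tfrac12\omega_v\Gamma_{v,k}\}\ge\frac{\sigma}{32K}(\bar s-32\lambda s_0)^+ .$$
Here $\varepsilon\sigma/(32K)=\lambda\varepsilon^2/(1024K^2)\ge711D\delta^2$. Whatever $\alpha_{v,k}$ is, this pair contributes at least $711D\delta^2\bar s-\delta s_0$. The corresponding terms of the other pairs are non-negative. Since $1601DK^2\delta\le1/(4\lambda)$, we conclude that
$$-\partial_F\Phi\ge\frac{s_0}{4\lambda}+D\delta^2\bar s+\varepsilon^2\delta\sum_{v,k}\alpha_{v,k}|A_{v,k}|.\tag{13}$$

**Step 5: the two conditions.** Suppose $12\delta A^*>3\bar s+\lambda s_0$. By (12), a pair attaining $A^*$ has $u_{v,k}>0$ and thus $\alpha_{v,k}=1$. The right side of (13) is then at least $\varepsilon^2\delta A^*$. In the opposite case its first two terms are already at least $\varepsilon^2\delta A^*$, because $\varepsilon\lambda\le1$.

Lemma 2 gives $\Phi\le(1+\delta)DA^*\le KDA^*$. Hence $-\partial_F\Phi\ge\varepsilon^3\Phi$, which is (D1).

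For (D2), let $g=g_{v,k}>0$ and $\Phi\le\varepsilon^3g$. Then $A_{v,k}\le r_v-g\le-g/2$. The $\operatorname{dev}$ of a non-negative variable is at most twice its mean, so $s_0\le2\Phi$ and $\bar s\le2\Phi/\varepsilon$. Thus
$$3\bar s+\lambda s_0\le8\varepsilon^2g\le\delta|A_{v,k}| .$$
Now (12) gives $u_{v,k}\le-11\delta(1-K\varepsilon)\le-2\varepsilon$. ∎

*Proof of Theorem 2.* Each variable takes each value with probability at least $\varepsilon$, so $P_\theta(v)\ge\varepsilon$. We also have $N\le DK^2$ and $\omega_v\le2$. Lemmas 1, 2 and 6 therefore verify all hypotheses of Theorem 1.

If every pair with a positive gap has $\pi_{v,k}\le\varepsilon$, a sample avoids all such pairs with probability at least $1-2N\varepsilon\ge1/2$. By (4), such a sample is optimal. The total failure probability is at most $\varepsilon+2^{-1/\varepsilon}\le2\varepsilon$. ∎

### 5.2 Lower Tail Bound of the Runtime without the Border

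#### 5.2.1 Main Result and Outline of the Proof

Let $K=2$ with categories $0$ and $1$. On the star with root $1$, consider
$$f_{\rm star}(x)=x_1\Big(1-2\sum_{d=2}^D(1-x_d)\Big).$$
The all-ones string is optimal, but every other string with $x_1=1$ loses to every string with $x_1=0$. We show that the subtree under $x_1=1$ makes too little progress before this category disappears.

Set $\varepsilon=0$ and assume $(4\eta)^{-1}\in\mathbb N$, in analogy with the divisibility assumption of Hamano et al. (2024). The numbers $m_{v,k}$ are then the pair probabilities of the next iteration, and they remain non-negative multiples of $\eta$. A row of probability zero is left unchanged.

**Theorem 3.** Let $D\ge2$, $\lambda\ge2$, $\varepsilon=0$ and $(4\eta)^{-1}\in\mathbb N$. On $f_{\rm star}$, every integer $t\ge1$ satisfies
$$\Pr(T_{\rm Hit}<t)\le6\lambda t\exp\left(-\frac{(D-1)^{1/3}}{200\ln\lambda}\right).$$

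#### 5.2.2 Details of the Proofs

*Proof of Theorem 3.* Change the value of the all-ones string to $-1/2$. This does not affect the first time at which that string is sampled. Call a sample *active* if $x_1=1$, and let $|x|$ count its ones among the $J=D-1$ leaves. Put
$$\nu=P_\theta(x_1=1)/\eta,\qquad X=\mathbb E_{P_\theta}[\,|x|\mid x_1=1].$$
Initially $\nu=1/(2\eta)$ and $X=J/2$. For $\nu\ge2$, an iteration acts as follows.

- With no active sample, $\nu$ and $X$ stay the same.
- With some but not all samples active, $\nu$ drops by one and $X$ changes by $(X-|x^{\langle\lambda\rangle}|)/(\nu-1)$.
- With all samples active, $\nu$ stays the same and $X$ changes by $(|x^{\langle1\rangle}|-|x^{\langle\lambda\rangle}|)/\nu$.

At $\nu=1$ all active samples coincide and $X$ does not change. We freeze $X$ at $\nu=0$.

*Iterations with exactly one active sample.* Given the root values, the change of $X$ is centered and sub-Gaussian with variance proxy $J/(4(\nu-1)^2)$. Each $\nu$ occurs at most once, so the proxies sum to at most $J/2$. By Appendix A, the accumulated change ever reaches $J/8$ with probability at most $e^{-J/64}$.

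*Iterations with at least two active samples.* Except with probability $2\lambda te^{-2J^{1/3}}$, all active samples in the first $t$ iterations satisfy $\big||x|-X\big|\le J^{2/3}$. Each iteration of this type then changes $X$ by at most $2J^{2/3}/\nu$. Let $W$ be the sum of $1/\nu$ over all iterations of this type.

Since $\nu\eta\le1/2$, an iteration with an active sample lowers $\nu$ with probability at least $2/3$. It has a second active sample with probability at most $\min\{1,\lambda\nu\eta\}$. From any state, the expected future increase of $W$ is therefore at most
$$\frac32\sum_{\nu=1}^{1/(2\eta)}\min\{1/\nu,\lambda\eta\}\le\frac32\Big(1+\ln\frac\lambda2\Big)\le3\ln\lambda .$$
By Markov's inequality, $W$ gains a further $6\ln\lambda$ with probability at most $1/2$. Its increments are at most $1\le2\ln\lambda$, so the strong Markov property gives $\Pr(W\ge8i\ln\lambda)\le2^{-i}$ for $i\in\mathbb N$. Thus $W\le J^{1/3}/16$ except with probability $2\exp(-J^{1/3}/(200\ln\lambda))$.

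Outside these three exceptional events, $X\le3J/4$ during the first $t$ iterations. While this holds, the inequality of arithmetic and geometric means bounds the probability that a sample is the all-ones string by $(3/4)^J$. Adding $\lambda t(3/4)^J$ to the three exceptional probabilities proves the claim. ∎

### 5.3 Discussion

On the two linear functions of Hamano et al. (2024), a small learning rate makes the border unnecessary. Theorem 3 shows that this is no longer true on trees. Selection itself removes the optimal category of the root, and reducing $\eta$ does not prevent this.

Theorem 2 is polynomial in $K$, so one may merge variables into larger categorical ones. The vertices of a graph of treewidth $\mathrm{tw}\ge1$ and maximum degree $\Delta$ can be partitioned into blocks of size $O(\Delta\,\mathrm{tw})$ whose adjacency graph is a forest (Wood, 2009). A pseudo-Boolean function with this interaction graph is a tree function of the blocks, with $K=2^{O(\Delta\,\mathrm{tw})}$. Given the blocks, Theorem 2 thus covers adjacent NK landscapes of constant order and spin glasses on strips of logarithmic width, with arbitrary real coefficients.

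## 6 Runtime Analysis on Dynamic Programs

### 6.1 Main Result and Outline of the Proof

In a general program, a row may be reachable only through many resets. We therefore change the sampling rule. Assume there is one root, and fix for each row $s$ any reference solution that contains $s$.

A sample with a *random start* chooses $s$ uniformly and replaces the derivation from $s$ in its reference solution by one sampled with $\theta$. Only the newly drawn pairs have $x_{v,k}=1$, and $P_\theta$ now denotes this sampling law. The rest of Algorithm 1 is unchanged. In particular, samples with different starts are compared with each other.

**Theorem 4.** There is an absolute constant $C$ such that the following holds. For any program with one root, $N$ pairs and arbitrary real weights, run Algorithm 1 with random starts, $\lambda=2$, $0<\varepsilon\le1/(CN^5)$ and $0<2\eta\le\varepsilon^{36}$. Then
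$$\Pr\left(T_{\rm Hit}\le\frac{3N\ln(1/\varepsilon)}{\varepsilon^3\eta}\right)\ge1-2\varepsilon .$$

The proof uses $\rho_s=1/n$. Starts are much more frequent than resets, so the cancellation of Section 5 is not needed.

### 6.2 Details of the Proofs

*Proof of Theorem 4.* Take $C$ as before. Put $\delta=N\varepsilon$ and $\beta=n\delta\le1/(480n^3)$, and now let $\bar s=\max_v\operatorname{dev}(S_v)$. Then $\operatorname{dev}(S_{v,k})\le(n-1)\bar s$.

Let $M$ be the sampling law without resets, so that $\omega_v=M(v)\in[1/n,1]$. We have $P_\theta\ge(1-\delta)M$, also when $k$ is forced at $v$, and $P_\theta(v)\ge1/n$. After forcing $k$ and conditioning on $v$, the two laws are within total variation distance $\beta$. Let $\tilde O_v$ be the weight outside the derivation from $v$, under $M$ conditioned on $v$. Then
$$|Q_{v,k}-\mathbb ER(\tilde O_v+S_{v,k})|\le2\beta .$$

Let $o_s$ be the fixed weight outside $s$ in its reference solution. For $\lambda=2$ and $z<z'$ we have $R(z')-R(z)\ge P_\theta(z\le f\le z')$. Thus each $o_s+S_s$ is $(1/(2n),0)$-visible.

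The start $s=v$ has relative weight at least $1/n$ in the law of $\tilde O_v$. Lemma 3(b) gives $\Gamma(\tilde O_v;S_{v,k},S_v)\ge(|A_{v,k}|-32\bar s)/(16n^2)$, and Lemma 4 yields
$$\frac{\varepsilon'}\varepsilon u_{v,k}A_{v,k}\ge\frac{|A_{v,k}|}{32n^2}-3n\bar s.\tag{14}$$

By (4) and Lemma 3(a), the first sum in (5) is at least
$$\frac1n\sum_s\Psi(o_s;S_s)-2\beta n\bar s\ge\frac{\bar s}{48n^2}-2\beta n\bar s .$$
In the second sum, the terms $3n\bar s$ from (14) cost at most $3\beta\bar s$. Therefore
$$-\partial_F\Phi\ge\frac{\bar s}{96n^2}+\frac{\varepsilon}{32n^3}\sum_{v,k}\alpha_{v,k}|A_{v,k}| .$$
If $A^*>96n^3\bar s$, then (14) forces $\alpha_{v,k}=1$ at a pair attaining $A^*$. Otherwise the first term is at least $\varepsilon A^*/(32n^3)$. In both cases $-\partial_F\Phi\ge\varepsilon A^*/(32n^3)$. Since $\Phi\le nA^*$, (D1) follows.

If $g=g_{v,k}>0$ and $\Phi\le\varepsilon^3g$, then all regrets are at most $n\varepsilon^3g$. Hence $\bar s\le2n\varepsilon^3g$ and $A_{v,k}\le-g/2$. By (14), $u_{v,k}\le-1/(128n^2)\le-2\varepsilon$, which is (D2).

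Apply Theorem 1 with $h=2\eta$. When every pair with a positive gap has $\pi_{v,k}\le\varepsilon$, a sample starts at the root and is optimal with probability at least $1/(2n)$. The failure probability is at most $\varepsilon+e^{-1/(2n\varepsilon)}\le2\varepsilon$. ∎

### 6.3 Discussion

Let $f$ be a sum of real-valued terms on the cliques of a graph with $D$ categorical variables, and let a tree decomposition of width $\mathrm{tw}$ be given. An elimination order yields a rooted tree on the variables and sets $B_d$ of at most $\mathrm{tw}$ ancestors of $d$. These satisfy $B_c\subseteq B_d\cup\{d\}$ for each child $c$ of $d$, and every term depends only on some $B_d\cup\{d\}$.

Take one row for each variable $d$ and each assignment of $B_d$. This gives a program with $N\le DK^{\mathrm{tw}+1}$. Theorem 4 then gives $(DK^{\mathrm{tw}+1})^{O(1)}$ evaluations, with no restriction on the degrees or on the range of $f$.

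The theorem also covers longest and shortest paths in acyclic graphs, where rows are vertices and categories are outgoing arcs. It covers additively scored parse trees of a given length for grammars in Chomsky normal form, where a row is a nonterminal together with a span. Rows with fewer than $K$ choices are padded with duplicates.

## 7 Conclusion

We showed that the rank-based natural gradient update of the ccGA, with a suitable border, sample size and learning rate, optimizes every function on a given tree in polynomial time independent of the weights. The border cannot be dropped. With random starts, sample size two suffices for all programs of Section 2 with one root. Both upper bounds hold from every initial state, so they also bound the expected runtime up to a constant factor.

The results are qualitative. The exponents are far from practical, and a direct dynamic program solves these problems with $O(N)$ comparisons. We do not know whether Theorem 2 holds for $\lambda=2$ or for the customary border $1/(D(K-1))$. Tight bounds and the learning of an unknown structure also remain open.

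## Appendix A: Existing Inequality

We use the maximal Azuma–Hoeffding inequality. Let $X_i$ be adapted and satisfy $\mathbb E[e^{sX_i}\mid\mathcal F_{i-1}]\le e^{s^2c_i^2/2}$ for all $s$, with predictable variance proxies $c_i^2$ and $\sum_i c_i^2\le c^2$. Then, for $a>0$,
$$\Pr\Big(\sup_j\sum_{i\le j}X_i\ge a\Big)\le e^{-a^2/(2c^2)} .$$
A centered variable with values in an interval of length $\ell$ has variance proxy $\ell^2/4$.

## Appendix B: Proof of Lemmas

*Proof of Lemma 1.* Fix $v$. Put $\Delta_k=x^{\langle1\rangle}_{v,k}-x^{\langle\lambda\rangle}_{v,k}$ and $\Delta=\sum_k\Delta_k$. The update has the form (1) with
$$y_{v,k}=\frac{\tilde\theta_{v,k}-\theta_{v,k}}{1-K\varepsilon}=\frac{\eta(\Delta_k-\theta_{v,k}\Delta)}{(1-K\varepsilon)(P_\theta(v)+\eta\Delta)} .$$
Both $|\Delta|$ and $|\Delta_k-\theta_{v,k}\Delta|$ are at most $1$, so $|y_{v,k}|\le4\eta/\varepsilon\le2h/\varepsilon$. Dropping $\eta\Delta$ from the denominator changes $y_{v,k}$ by at most $4\eta^2/\varepsilon^2\le h^2/\varepsilon^2$. By symmetry of the samples, $\mathbb E\Delta_k=\lambda P_\theta(v)\theta_{v,k}Q_{v,k}$. This gives (2).

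Now change $\pi$ by at most $\gamma$ in the maximum norm. Coupling the draws shows that the law of a sample moves by at most $N\gamma$ in total variation, also with $k$ forced at $v$. Hence $R$ moves by at most $2\lambda N\gamma$ at every point.

The number $Q_{v,k}$ is the expectation of $R(f)\mathbf 1_{\{v\text{ is drawn}\}}$ under the forced law, divided by $P_\theta(v)\ge\varepsilon$. It therefore moves by at most $(2\lambda+3)N\gamma/\varepsilon$. So $u$ moves by at most $9\lambda N\gamma/\varepsilon\le\gamma/\varepsilon^2$. ∎

*Proof of Lemma 2.* We have $A_{v,k}=w_{v,k}+\sum_{v'\in\mathrm{ch}(v,k)}\mathbb ES_{v'}-\mathbb ES_v$. Summing over $z$ gives the first identity of (4), and the second follows in the same way. Applying the first to an optimal derivation bounds $r_s$. Taking expectations in the second gives the formula for $\Phi$.

No row repeats, so $\Phi$ is affine in each $\pi_v$. Its derivative along a zero-sum change $z_v$ of that row is $-\omega_v\sum_kz_{v,k}A_{v,k}$. Insert (3) and use $\sum_k\pi_{v,k}A_{v,k}=0$ to obtain (5). ∎

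*Proof of Lemma 3.* (a) Let $O'$ be an independent copy of $O$, and let $Z',Z''$ be independent copies of $Z$. Put $H=L+8\operatorname{dev}(O)$ and take $z-z'>H$.

By symmetry and Markov's inequality, $O'-O$ lies in $[0,(z-z')/2]$ with probability at least $1/4$, and likewise in the negative of this interval. If $Z''\in[z',z]$, one of these two events implies $O'+Z''\in[O+z',O+z]$. Visibility gives
$$\mathbb E[R(O+z)-R(O+z')]\ge\tfrac\sigma4\Pr(z'\le Z''\le z).$$
Therefore
$$2\Psi(O;Z)=\Gamma(O;Z,Z')\ge\tfrac\sigma4\,\mathbb E\big[(|Z-Z'|-H)^+\mathbf 1_{\{Z''\text{ lies weakly between }Z\text{ and }Z'\}}\big].$$
One of three numbers always lies weakly between the other two. By symmetry, the expectation is at least $\frac13\mathbb E(\operatorname{range}(Z,Z',Z'')-H)^+\ge\frac13(\operatorname{dev}(Z)-H)^+$.

(b) Let $Y=O+Z'$, let $Y'$ be an independent copy of $Y$, and put $H=2L+32\operatorname{dev}(Y)$. Fix $z$ with $a=z-\mathbb EZ'>H$. By symmetry and Markov's inequality,
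$$\Pr(0\le Y'-Y\le a/2)\ge\tfrac7{16},\qquad \Pr(|Z'-\mathbb EZ'|>a/2)\le\tfrac1{16}.$$
When $|Z'-\mathbb EZ'|\le a/2$, we have $z-Z'\ge a/2>L$. Visibility then gives
$$R(O+z)-R(Y)\ge\sigma\Pr(Y\le Y'\le Y+a/2\mid O,Z').$$
Hence $\mathbb E[(R(O+z)-R(O+Z'))(z-Z')]\ge\sigma a/8$. The case $a<-H$ is symmetric.

Averaging over $z=Z$ gives $\Gamma\ge\frac\sigma8(\mathbb E|Z-\mathbb EZ'|-H)^+$. Finally, $\mathbb E|Z-\mathbb EZ'|$ is at least $|\mathbb EZ-\mathbb EZ'|$ and at least $\operatorname{dev}(Z)/2$. ∎

*Proof of Lemma 4.* Let $\tilde u=\mathbb ER(O+S_{v,k})-\mathbb ER(O+S_v)$. Since $\|\theta_v-\pi_v\|_1\le2K\varepsilon$, we have $|u_{v,k}-\tilde u|\le6\beta$. As $|u_{v,k}|\le2$, it follows that $|(\varepsilon'/\varepsilon)u_{v,k}-\tilde u|\le10\beta$. Expanding $\Gamma$ by independence gives
$$\Gamma(O;S_{v,k},S_v)=\tilde uA_{v,k}+\Psi(O;S_{v,k})+\Psi(O;S_v).$$
The claim follows from $\Psi(O;S_v)\le\operatorname{dev}(S_v)$. ∎

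## Appendix C: Proof of the Drift Theorem

All $O$-constants below are absolute, and $\varepsilon_0$ is chosen small relative to them.

**Blocks.** Divide time into blocks of $b=\lceil\varepsilon^{11}/h\rceil$ iterations. Put $\tau=bh\in[\varepsilon^{11},2\varepsilon^{11}]$ and $\kappa=14K\tau$.

For one pair and one block, consider the partial sums of $y-\mathbb E[y\mid\mathcal F^{(t)}]$. By Appendix A, they exceed $\tau^2$ in absolute value with probability at most
$$2\exp(-\tau^3\varepsilon^2/(32h))\le2e^{-1/(32\varepsilon)}.$$
With probability at least $1-\varepsilon$, this happens for no pair in the first $\varepsilon^{-15}$ blocks. We work on this event and use fewer blocks than that.

**One block.** Fix a row and omit its index. Let $\pi(j)$ be its state after $j$ steps of the block, and let $Y_k(j)$ be the partial sums of $y_k$. Define the clipped amounts
$$\ell_k(j)=(\pi_k(j-1)+y_k(j))^-,\qquad \ell(j)=\sum_k\ell_k(j),$$
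and let $\Lambda_k$ and $\Lambda$ be their totals over the block. From (1),
$$\pi_k(j)=\pi_k(0)+Y_k(j)+\sum_{i\le j}\ell_k(i)-\sum_{i\le j}\ell(i)\pi_k(i).\tag{15}$$
Also, $\ell_k(j)>0$ implies $\pi_k(j)=0$.

By (2), $Y_k$ changes by at most $4\tau$ over any subinterval. Between the first and last clipping of $k$, we therefore have $\pi_k\le4\tau$. Applying (15) to the steps from the first clipping through the last gives $\Lambda_k\le4\tau+4\tau\Lambda$. Summing over $k$ gives $\Lambda\le5K\tau$. Hence
$$|\pi_k(j)-\pi_k(0)|\le4\tau+\Lambda\le\kappa/2.\tag{16}$$

Write $\pi$ and $u$ for the values at the start of the block, and $\pi^{\rm new}$ for the state at its end. Put $\xi=K\tau^2/\varepsilon^2$. By (2), (16) and the Lipschitz bound,
$$Y_k(j)=jh(\pi_k+\varepsilon')u_k+O(\xi).$$
If $\Lambda_k>0$, then $\pi_k\le\kappa/2$, and (15) at the last clipping of $k$ gives
$$\Lambda_k\le-\pi_k+\tau(\pi_k+\varepsilon')u_k^-+O(\xi)\le\tau\varepsilon'u_k^-+O(\xi).$$
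So $\Lambda_k=(1-\alpha_k)\tau\varepsilon'u_k^-+O(\xi)$ for some $\alpha_k\in[0,1]$, with $\alpha_k=1$ if $\pi_k>\kappa/2$. Substituting into (15),
$$\pi_k^{\rm new}=(1-\Lambda)\pi_k+\tau c_k(\pi,\alpha)+O(\xi).\tag{17}$$
In particular, (16) and (17) imply
$$u_k\le-\varepsilon\quad\Longrightarrow\quad\pi_k^{\rm new}\le\max\{\kappa,\ \pi_k-\tau\varepsilon^2/2\}.\tag{18}$$

**Stages.** List the pairs with positive gap so that $g_1\ge\dots\ge g_{N'}$, and put $g_0=\infty$ and $g_{N'+1}=0$. In stage $i$, the first $i$ pairs are called *removed*. Let $\hat\pi$ be obtained from $\pi$ by setting them to zero and normalizing each row. At block boundaries, consider the condition
$$I_i:\qquad\text{all removed pairs have probability at most }\kappa\text{ under }\pi,\text{ and }\Phi(\hat\pi)\le\varepsilon^3g_i .$$
The condition $I_0$ always holds.

Assume $I_i$ at the start of a block. Then $\|\pi-\hat\pi\|_\infty\le K\kappa$. By (D2), every removed pair has $u(\hat\pi)\le-2\varepsilon$, and hence $u(\pi)\le-\varepsilon$. By (18), it is again at most $\kappa$ at the end of the block.

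Let $\hat\alpha$ be zero on the removed pairs and equal to $\alpha$ elsewhere. Then $c(\hat\pi,\hat\alpha)$ and $F(\hat\pi,\hat\alpha)$ vanish on the removed pairs. On the others, $c(\pi,\alpha)=c(\hat\pi,\hat\alpha)+O(K\kappa/\varepsilon^2)$. Normalizing (17) over the remaining categories gives
$$\hat\pi_k^{\rm new}-\hat\pi_k=\frac{\tau\big(c_k(\pi,\alpha)-\hat\pi_k\sum_{l\text{ remaining}}c_l(\pi,\alpha)\big)+O(K\xi)}{1+O(K\kappa)}=\tau F_k(\hat\pi,\hat\alpha)+O(\tau^2\varepsilon^{-3}),$$
where we used $K^3\varepsilon\le1$.

On the face of $\Pi$ where the removed pairs vanish, $0\le\Phi\le M:=2Ng_{i+1}$. A zero-sum vector $z_v$ supported on a row of this face is $\|z_v\|_1/2$ times a difference of two probability vectors. Since $\Phi$ is affine in each row, directions $z$ within the face satisfy
$$|\partial_z\Phi|\le M\|z\|_1,\qquad|\partial_z^2\Phi|\le M\|z\|_1^2 .$$
Taylor's formula, (D1) and $N^3\varepsilon\le1$ now give
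$$\Phi(\hat\pi^{\rm new})\le(1-\tau\varepsilon^3)\Phi(\hat\pi)+O(\tau^2\varepsilon^{-4})\,g_{i+1}\le(1-\tau\varepsilon^3)\Phi(\hat\pi)+\tau\varepsilon^3\cdot\frac{\varepsilon^3g_{i+1}}4.\tag{19}$$
The error involves only the largest remaining gap. Since $g_{i+1}\le g_i$, the condition $I_i$ persists.

Let $i<N'$. By (19), after $\lceil4\ln(1/\varepsilon)/(\tau\varepsilon^3)\rceil$ blocks we have $\Phi(\hat\pi)\le\varepsilon^3g_{i+1}/2$, and this also persists. From then on, (D2) and the Lipschitz bound give $u(\pi)\le-\varepsilon$ for pair $i+1$. By (18), its probability is at most $\kappa$ after $\lceil2/(\tau\varepsilon^2)\rceil$ further blocks.

Removing this pair moves $\hat\pi$ by at most $4\kappa$ in the $1$-norm. It therefore changes $\Phi(\hat\pi)$ by at most $4\kappa M\le\varepsilon^3g_{i+1}/2$. Thus $I_{i+1}$ holds.

Each stage takes at most $5\ln(1/\varepsilon)/(\tau\varepsilon^3)$ blocks, so $I_{N'}$ holds after $\lceil5N\ln(1/\varepsilon)/(\tau\varepsilon^3)\rceil$ blocks. By (16), all pairs with positive gap stay below $2\kappa\le\varepsilon$ during the next block. That block has at least $1/\varepsilon$ iterations and ends by time $6N\ln(1/\varepsilon)/(\varepsilon^3h)$. ∎
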